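# Crossover levels for the forward and backward estimators of the spectral tail process

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability that an extreme observation is followed, $t$ steps later, by one that is $x$ times larger can be estimated by the forward or the backward estimator of Davis, Drees, Segers and Warchoł [J. Econometrics (2018) 205, 508–525]. We determine the level beyond which the backward estimator is guaranteed to have the smaller asymptotic variance at every lag. This level depends only on the tail index $\alpha$ and the sum $S$ of the extremogram. If $\alpha$ is known, it is $x^\alpha=2S$, up to an additive constant of at most $4$. If $\alpha$ is replaced by the Hill estimator, it is $x^\alpha\sim S\log^2S$. For Markov tail chains and for APARCH(1,1) models, the level stays bounded as $S\to\infty$. For Markov tail chains with known index, the backward estimator is better at all lags and all $x\ge1$.

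## 1 Introduction

After a large movement in a financial time series, a natural concern is that a still larger one will follow. Such aftershocks are rare even among the extremes, so the way their probability is estimated matters. One can select the extreme observations and look ahead for larger ones. Or one can treat each extreme observation as a possible aftershock, look back for a smaller predecessor, and reweight. This paper is about the choice between the two.

The setting is that of Basrak and Segers (2009). Let $(X_j)_{j\in\mathbb Z}$ be a nonnegative, strictly stationary time series, for instance of absolute log-returns. Suppose that it is regularly varying with index $\alpha>0$. Then, in the sense of finite-dimensional distributions,
$$
\mathcal L\big((X_j/u)_{j\in\mathbb Z}\mid X_0>u\big)\xrightarrow{d}\mathcal L(Y),\qquad u\to\infty .
$$
The *tail process* factorizes as $Y=Y_0\Theta$, where $Y_0$ is Pareto($\alpha$) and independent of the *spectral tail process* $\Theta$. For measurable $h\ge0$ and $i\in\mathbb Z$, the *time-change formula* states that
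$$
\operatorname E\big[h(\Theta)\,\mathbf 1(\Theta_{-i}>0)\big]=\operatorname E\big[\Theta_i^\alpha\,h(\Theta_{i+\cdot}/\Theta_i)\big].\tag{1.1}
$$
The aftershock probability therefore has two representations:
$$
p=p_t(x):=\operatorname P[\Theta_t>x]=\operatorname E\big[\Theta_{-t}^\alpha\,\mathbf 1(x\Theta_{-t}<1)\big].\tag{1.2}
$$
Their empirical versions are the forward and the backward estimator.

Drees, Segers and Warchoł (2015) introduced these estimators for Markov chains. They proved that the backward one has the smaller asymptotic variance if $t=1$, $x\ge1$ and $\alpha$ is known. Davis et al. (2018) established asymptotic normality for general series and lags, and Drees and Knežević (2020) allowed random thresholds. Davis et al. described the two variances as hard to compare. Their simulations favoured the backward estimator at large $x$, though in some models only at the first few lags. Drees, Janßen and Neblung (2021) added a projection estimator and showed by example that each of the three can be best or worst. We know of no general comparison beyond the Markov result at lag one.

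We ask: *is there a level beyond which the backward estimator wins at every lag, and which feature of the series determines it?* No single level works for all series. However, one number is enough to give a guarantee, namely the sum of the extremogram (Davis and Mikosch, 2009):
$$
S:=\sum_{j\in\mathbb Z}\chi_j,\qquad \chi_j=\chi_{-j}=\lim_{u\to\infty}\operatorname P[X_j>u\mid X_0>u]=\operatorname E[1\wedge\Theta_j^\alpha].
$$
On the scale of $x^\alpha$, the worst-case crossover level is $2S+O(1)$ if $\alpha$ is known, and $(1+o(1))S\log^2S$ if it is estimated. The projection estimator has no guarantee of this kind. In the worst cases, aftershocks are much less persistent than typical extremes. We show that this cannot happen in Markov or APARCH(1,1) models, for which we obtain bounds free of $S$.

Section 2 recalls the estimators and their asymptotic variances. Section 3 contains the general comparison, and Section 4 applies the method to specific models. All proofs are in Section 5.

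## 2 Methodology

### 2.1 Estimators

Fix a lag $t\neq0$ and a level $x>0$. Given a threshold $u_n$, put $v_n=\operatorname P[X_0>u_n]$ and $k_n=\sum_{i=1}^n\mathbf 1(X_i>u_n)$. The *forward estimator* of $p$ is
$$
\hat p^{\,\mathrm f}_n=\frac1{k_n}\sum_{i=1}^n\mathbf 1(X_{i+t}>xX_i,\ X_i>u_n),
$$
and the *backward estimator* is
$$
\hat p^{\,\mathrm b}_n(\alpha)=\frac1{k_n}\sum_{i=1}^n\Big(\frac{X_{i-t}}{X_i}\Big)^{\alpha}\mathbf 1(X_i>xX_{i-t},\ X_i>u_n).
$$
An unknown index is replaced by the Hill estimator $\hat\alpha_n=k_n/\sum_{i=1}^n\log^+(X_i/u_n)$.

### 2.2 Asymptotic variances

Throughout, we write
$$
z=x^\alpha,\qquad W_j=\Theta_j^\alpha,\qquad L=\operatorname E[\log(W_t)\,\mathbf 1(W_t>z)].
$$
On $[0,\infty)^{\mathbb Z}$, define
$$
\begin{aligned}
\phi_0(y)&=\alpha\log^+y_0, &\phi_2(y)&=\mathbf 1(y_t>xy_0,\ y_0>1),\\
\phi_1(y)&=\mathbf 1(y_0>1), &\phi_3(y)&=(y_{-t}/y_0)^\alpha\,\mathbf 1(y_0>xy_{-t},\ y_0>1).
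\end{aligned}
$$
Let $c(\psi_1,\psi_2)=\sum_{j\in\mathbb Z}\operatorname E[\psi_1(Y)\psi_2(Y_{j+\cdot})]$ and $c(\psi)=c(\psi,\psi)$.

Davis et al. (2018, Theorem 3.1 and Proposition 6.1) impose a continuity condition (A), a mixing condition (B) and a cluster size condition (C). Under these, the estimators $\hat p_n^{\,\mathrm f}$, $\hat p_n^{\,\mathrm b}(\alpha)$ and $\hat p_n^{\,\mathrm b}(\hat\alpha_n)$, centered at their pre-asymptotic values and multiplied by $(nv_n)^{1/2}$, are asymptotically normal. The respective variances are
$$
V_{\mathrm f}=c(\phi_2-p\phi_1),\qquad V_{\mathrm b}=c(\phi_3-p\phi_1),\qquad \hat V_{\mathrm b}=c\big(\phi_3-p\phi_1+L(\phi_0-\phi_1)\big).\tag{2.1}
$$

Our results concern the quantities (2.1). **The standing assumptions are $S<\infty$ and $p>0$.** The first follows from condition (C), which makes $\operatorname E[\log(Y_0)\mathbf 1(Y_j>1)]\ge\chi_j/\alpha$ summable over $j\ge1$.

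## 3 Large-sample comparison

### 3.1 Known index of regular variation

The first theorem says that once two observations differ by a large enough factor, the threshold should be applied to the larger one.

**Theorem 3.1.** *The following statements hold at every lag $t\ne0$.*

*(i) If $x>1$ and*
$$
\tfrac12(x^\alpha+x^{-\alpha})>S,\tag{3.1}
$$
*then $V_{\mathrm b}<V_{\mathrm f}$. In particular, this holds if $x^\alpha\ge2S$.*

*(ii) Let $0<x'<x<1$, with $x$ satisfying (3.1) and $\operatorname P[x'<\Theta_t\le x]>0$. Estimate this probability by the difference of the estimators at $x'$ and $x$. Then the forward version has strictly smaller asymptotic variance than the backward version with known $\alpha$.*

*(iii) If $x\ge1$ and $4pS<\operatorname E[1-\Theta_t^{-\alpha}\mid\Theta_t>x]$, then $V_{\mathrm b}<V_{\mathrm f}$.*

Part (iii) covers the level $x=1$, which Davis et al. use in their data analysis.

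### 3.2 Estimated index of regular variation

**Theorem 3.2.** *If $x\ge1$ and $pS<1$, then*
$$
\Big(\frac{\hat V_{\mathrm b}}{V_{\mathrm f}}\Big)^{1/2}\le\frac{x^{-\alpha/2}+\{pS(1+\log^2p)\}^{1/2}}{1-(pS)^{1/2}}.\tag{3.2}
$$
*This has two consequences.*

*(i) If $x\ge1$ and $x^\alpha\ge S(3+\alpha\log x)^2$, then $\hat V_{\mathrm b}<V_{\mathrm f}$ at every lag.*

*(ii) As $|t|\to\infty$, we have $\hat V_{\mathrm b}/V_{\mathrm f}\le x^{-\alpha}+o(1)$, uniformly in $x\ge1$.*

Hence, at any level $x>1$, the forward estimator can be better at only finitely many lags.

### 3.3 Sharpness

Define the *crossover level* $z_*(s)$ as the supremum of those $z=x^\alpha\ge1$ for which $V_{\mathrm f}\le V_{\mathrm b}$ in some series with $S\le s$. Define $\hat z_*(s)$ in the same way with $\hat V_{\mathrm b}$.

**Theorem 3.3.** *For every $\alpha>0$ and $t\neq0$,*
$$
2s-4\le z_*(s)\le2s\quad(s\ge3),\qquad\qquad \hat z_*(s)\sim s\log^2s\quad(s\to\infty).
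$$
*Without a bound on $S$, the ratio $V_{\mathrm b}/V_{\mathrm f}$ is unbounded at every level $x>1$. The lower bounds hold already within the class of finitely dependent series satisfying conditions (A)–(C).*

Estimating the tail index thus raises the worst-case crossover level by a factor asymptotic to $\frac12\log^2S$.

The projection estimator with known $\alpha$ has asymptotic variance
$$
V_{\mathrm p}=\operatorname E\Big[(\xi-p)^2\sum_j(1\wedge W_j)\Big],\qquad \xi=\frac{\sum_iW_i\,\mathbf 1(W_{i+t}>zW_i)}{\sum_iW_i};
$$
see Drees, Janßen and Neblung (2021, Theorem 2.1). It performs well in their simulations, but it has no crossover level.

**Proposition 3.4.** *For all $x\ge1$, $t\ne0$ and $\varepsilon>0$, the ratio $V_{\mathrm p}/V_{\mathrm f}$ is unbounded over finitely dependent series with $S\le1+\varepsilon$.*

*Remark 3.5.* For real-valued series, define $W_j$ and $S$ through absolute values. The statements for $x\ge1$ in Theorems 3.1 and 3.2 then hold for the estimators of $\operatorname P[\pm\Theta_t>x]$. Indeed, a sign constraint only removes indices from the set $\mathcal I$ in Section 5. We do not treat the estimators that condition on the sign of $\Theta_0$.

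## 4 Application to Markov and volatility models

In persistent series $S$ is large, and the bounds of Section 3 become conservative. They can be improved when aftershocks are persistent too. We measure this by
$$
S_t(x)=\sum_{j\in\mathbb Z}\operatorname P[Y_j>x\mid\Theta_t>x].
$$

**Theorem 4.1.** *Let $x\ge1$ and $\kappa>0$. Suppose that $S_t(x')\ge\kappa S$ for all $x'\ge x$ with $p_t(x')>0$. If $\kappa\sqrt z>1$, then*
$$
\Big(\frac{\hat V_{\mathrm b}}{V_{\mathrm f}}\Big)^{1/2}\le\frac{\kappa+\{1+(2+\log z)^2\}^{1/2}}{\kappa\sqrt z-1}.\tag{4.1}
$$

### 4.1 Markov tail chains

We call $\Theta$ a *Markov tail chain* if $W_j=A_1\cdots A_j$ and $W_{-j}=\tilde A_1\cdots\tilde A_j$ for $j\ge1$, where $(A_i)$ and $(\tilde A_i)$ are iid nonnegative sequences. This is the usual form for Markov chains, including solutions of stochastic recurrence equations (Janßen and Segers, 2014).

**Theorem 4.2.** *For a Markov tail chain, the following statements hold at every lag $t\neq0$.*

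*(i) For all $x\ge1$,*
$$
V_{\mathrm f}-V_{\mathrm b}\ge\operatorname E\big[(1-\Theta_t^{-\alpha})\,\mathbf 1(\Theta_t>x)\big]>0 .
$$

*(ii) If $z\ge400$, then $\hat V_{\mathrm b}<V_{\mathrm f}$, and $\hat V_{\mathrm b}/V_{\mathrm f}\le Cz^{-1}\log^2z$ for an absolute constant $C$.*

*(iii) At lag one, the order $z^{-1}\log^2z$ is attained. Moreover, there is a chain with $\hat V_{\mathrm b}>V_{\mathrm f}$ at lag one for all $z\in[1,4)$.*

For $t=1$, part (i) is Remark 4.2 of Drees, Segers and Warchoł (2015). At that lag the summands of each estimator are asymptotically uncorrelated, which is no longer so at higher lags. We have not optimized the constant $400$.

*Remark 4.3.* For some Markov models, Davis et al. saw the advantage of the backward estimator disappear as the lag increased. By Theorem 3.2(ii), a loss at all large lags cannot come from the asymptotic variances if $x>1$. A finite-threshold bias is a plausible cause. For example, let the $X_j$ be independent Pareto($\alpha$), with $z\ge1$ and $v_nz\le1$. Direct integration gives the pre-asymptotic values $v_n/(2z)$ for the forward estimator and $(v_n/2)\{1/2-\log(v_nz)\}$ for the backward one.

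### 4.2 GARCH and APARCH processes

Let $X_j=\sigma_j|Z_j|$ be the absolute value of an APARCH(1,1) process (Ding, Granger and Engle, 1993), with iid innovations distributed as $Z$. That is,
$$
\sigma_j^\delta=\omega+a(Z_{j-1})^\delta\sigma_{j-1}^\delta,\qquad a(v)=\{\alpha_1(|v|-\gamma_1v)^\delta+\beta_1\}^{1/\delta},
$$
where $\omega,\delta,\alpha_1>0$, $\beta_1\ge0$ and $|\gamma_1|<1$. GARCH(1,1) is the case $\delta=2$, $\gamma_1=0$.

Assume that $\operatorname E[a(Z)^\alpha]=1$, that $\operatorname E|Z|^{\alpha+1}<\infty$, and that $Z$ has a density which is continuous and positive at zero. Gaussian innovations qualify, as does the $t_4$ model with $\alpha=2.6$ simulated by Davis et al.

The volatility $\sigma_0$ is regularly varying with index $\alpha$ (Goldie, 1991) and independent of $(Z_j)_{j\ge0}$. Breiman's (1965) lemma then gives
$$
\Theta_j=\frac{|Z_j|}{|Z_0|}\prod_{i=0}^{j-1}a(Z_i),\qquad j\ge1.\tag{4.2}
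$$
In (4.2) the $Z_i$ remain independent, but the law of $Z_0$ is reweighted by $|v|^\alpha/\operatorname E|Z|^\alpha$. See Ehlert et al. (2015, Proposition 6.2) for the GARCH case. Since $\operatorname E[a(Z)^{\alpha/2}]<1$, we have $S<\infty$.

**Theorem 4.4.** *There is a constant $\kappa>0$, depending only on $\alpha,\delta,\gamma_1$ and the law of $Z$, such that $S_t(x)\ge\kappa S$ for all $t\ge1$ and $x\ge1$. Hence $\hat V_{\mathrm b}<V_{\mathrm f}$ beyond a level that depends neither on $t\ge1$ nor on $(\omega,\alpha_1,\beta_1)$.*

This goes beyond Theorem 3.2, because $S\to\infty$ as $\alpha_1\to0$ and $\beta_1\to1$ with $\alpha$ fixed. Fits to daily returns typically have small $\alpha_1$ and $\beta_1$ close to one.

## 5 Proofs

We represent the variances as squared distances between functions of a level $\lambda$ within one cluster. Since $S<\infty$, we have $\sum_jW_j<\infty$ almost surely. Put
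$$
q_i=W_i\Big/\sum_jW_j,\qquad q^*=\max_iq_i .
$$
For measurable $g\ge0$, apply (1.1) to $h(\theta)=g(\theta)\theta_{-i}^\alpha/\sum_j\theta_j^\alpha$ and sum over $i$. This gives
$$
\operatorname E[g(\Theta)]=\operatorname E\sum_iq_i\,g(\Theta_{i+\cdot}/\Theta_i),\tag{5.1}
$$
an identity due to Janßen (2019); see also Planinić and Soulier (2018).

Let $\mu$ be the product of $\operatorname P$ and Lebesgue measure on $(0,\infty)$. Norms and inner products refer to $L^2(\mu)$. For $\psi\ge0$ vanishing on $\{y_0\le1\}$, set
$$
T\psi(\lambda)=\sum_i\psi\big((q_{i+\cdot}/\lambda)^{1/\alpha}\big).
$$

**Lemma 5.1.** *For such functions, $\int T\psi\,d\mu=\operatorname E[\psi(Y)]$ and $\langle T\psi_1,T\psi_2\rangle=c(\psi_1,\psi_2)$.*

*Proof.* Substitute $\lambda=q_ir^{-\alpha}$ in the $i$th term. Its integral over $\lambda$ becomes $q_i\,g(\Theta_{i+\cdot}/\Theta_i)$, where $g(\theta)=\operatorname E[\psi(Y_0\theta)]$. The first claim follows from (5.1). For the second, apply the first to $\psi(y)=\psi_1(y)\sum_j\psi_2(y_{j+\cdot})$, for which $T\psi=T\psi_1\cdot T\psi_2$. ∎

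Write $e_a=\mathbf 1_{(0,a)}$ and $h_a(\lambda)=(\log(a/\lambda)-1)\,e_a(\lambda)$, with $h_0=0$. Let $\mathcal I=\{i:q_{i+t}>zq_i>0\}$. Then $T\phi_1$, $T\phi_2$, $T\phi_3$ and $T\phi_0-T\phi_1$ are, respectively,
$$
N=\sum_ie_{q_i},\qquad F=\sum_{i\in\mathcal I}e_{q_i},\qquad B=\sum_{i\in\mathcal I}\frac{q_i}{q_{i+t}}\,e_{q_{i+t}},\qquad J=\sum_ih_{q_i}.
$$
By Lemma 5.1,
$$
\int N\,d\mu=1,\qquad\|N\|^2=S,\qquad\int F\,d\mu=\int B\,d\mu=p .
$$
Both $F\le N$ and $B\le N/z$ are square integrable.

**Lemma 5.2.** *We have*

*(a) $\|B\|^2\le\|F\|^2/z$;*

*(b) $\|J\|^2=S$ and $\langle N,J\rangle\ge0$.*

Part (a) makes precise the heuristic of Drees, Segers and Warchoł (2015) that many small weights vary less than a few large ones. The identity in (b) is the known variance formula for the Hill estimator; see Kulik and Soulier (2020).

*Proof.* (a) Since $\int e_ae_b\,d\lambda=ab/(a\vee b)$,
$$
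\|B\|^2=\operatorname E\sum_{i,j\in\mathcal I}\frac{q_iq_j}{q_{i+t}\vee q_{j+t}}\le\frac1z\operatorname E\sum_{i,j\in\mathcal I}\frac{q_iq_j}{q_i\vee q_j}=\frac{\|F\|^2}z .
$$

(b) Let $0<a\le b$. We have $\int h_a\,d\lambda=0$ and $\int h_a^2\,d\lambda=a$. Also, $h_b=h_a+\log(b/a)$ on $(0,a)$. Hence
$$
\int h_ah_b\,d\lambda=\int e_ae_b\,d\lambda,\qquad\int h_ae_b\,d\lambda=0,\qquad\int e_ah_b\,d\lambda=a\log(b/a)\ge0 .
$$
By the first identity, finite subsums of $J$ and $N$ have equal norms. So the series for $J$ converges in $L^2(\mu)$, and both claims follow. ∎

The variances (2.1) now read
$$
V_{\mathrm f}=\|F-pN\|^2,\qquad V_{\mathrm b}=\|B-pN\|^2,\qquad\hat V_{\mathrm b}=\|B-pN+LJ\|^2.\tag{5.2}
$$
For $x\ge1$, Lemma 5.2(a) shows that the numerators always favour the backward estimator. The task is to control the cancellation between $F$ and $pN$.

**Proof of Theorem 3.1.** We treat (i) and (ii) together. Put $\zeta=z\vee z^{-1}>1$ and $\Lambda=\{\lambda<q^*/\zeta\}$.

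For (i), let $f=F/p$ and $g=B/p$. For (ii), replace $\mathcal I$ by $\{i:(x')^\alpha q_i<q_{i+t}\le zq_i\}$ and $p$ by $\operatorname P[x'<\Theta_t\le x]$, and let $f=B/p$ and $g=F/p$. The first two formulas in (5.2) remain valid by linearity.

In both cases $f$ and $g$ are nonnegative, square integrable and have integral one. The function $f$ vanishes outside $\Lambda$, and $g$ vanishes outside $\{\lambda<q^*\}=\{N\ge1\}$. The calculation in Lemma 5.2(a) gives $\|g\|^2\le\|f\|^2/\zeta$. It suffices to show that
$$
\|f-N\|\le\|g-N\|\quad\Longrightarrow\quad S\ge\tfrac12(\zeta+\zeta^{-1}).
$$

Assume the left-hand inequality. Since $\langle g,N\rangle\ge1$, it implies
$$
\|f\|^2-2\langle f,N\rangle\le\|f\|^2/\zeta-2 .
$$
Put $d=1-1/\zeta$ and $M=N-1$, which is nonnegative on $\Lambda$. The last inequality says that $d\|f\|^2\le2\int_\Lambda fM\,d\mu$, or equivalently
$$
\int_\Lambda(df-M)^2\,d\mu\le\int_\Lambda M^2\,d\mu.\tag{5.3}
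$$

Let $m=\int_\Lambda M\,d\mu$. Then $m\le\int_{\{N\ge1\}}(N-1)\,d\mu=1-\operatorname E[q^*]$, so
$$
\mu(\Lambda)=\operatorname E[q^*]/\zeta\le(1-m)/\zeta .
$$
Applying the Cauchy–Schwarz inequality on $\Lambda$ to each side of (5.3) yields
$$
\int_\Lambda M^2\,d\mu\ge\frac{\max(m,d-m)^2}{\mu(\Lambda)} .
$$
As $N$ is integer-valued, $S-1=\int N(N-1)\,d\mu\ge\int_\Lambda(M^2+M)\,d\mu$. Therefore
$$
S\ge1+m+\frac{\zeta\max(m,d-m)^2}{1-m}.
$$
The right-hand side increases on $[d/2,1)$, so we need only bound it for $m\le d/2$. With $w=1-m\in[(\zeta+1)/(2\zeta),1]$, it equals
$$
(\zeta-1)w+\frac1{\zeta w}\ \ge\ \frac{\zeta^2-1}{2\zeta}+\frac1\zeta=\frac{\zeta+\zeta^{-1}}2 .
$$
This proves (i) and (ii).

For (iii), put $G=F-B$ and $\Delta=\|F\|^2-\|B\|^2=\langle G,F\rangle+\langle G,B\rangle$. For $0<a\le b$ and $r>0$,
$$
\int\big(e_a-\tfrac abe_b\big)e_r\,d\lambda=a\wedge r-\tfrac ab(b\wedge r)\ge0 .
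$$
Thus $\langle G,B\rangle\ge0$, which gives $\|G\|^2\le\Delta$. Keeping only the diagonal terms of $\langle G,F\rangle$ and using (5.1), we get
$$
\Delta\ge\operatorname E\sum_{i\in\mathcal I}q_i\Big(1-\frac{q_i}{q_{i+t}}\Big)=\operatorname E[(1-1/W_t)\mathbf 1(W_t>z)]>4p^2S .
$$
Hence $V_{\mathrm f}-V_{\mathrm b}=\Delta-2p\langle G,N\rangle\ge\sqrt\Delta\,(\sqrt\Delta-2p\sqrt S)>0$. ∎

**Proof of Theorem 3.2.** Since $x\ge1$, we have $L\ge0$. Lemma 5.2(b) then gives $\|LJ-pN\|^2\le(p^2+L^2)S$. By (5.2) and Lemma 5.2(a),
$$
\hat V_{\mathrm b}^{1/2}\le\|F\|/\sqrt z+\{(p^2+L^2)S\}^{1/2},\qquad V_{\mathrm f}^{1/2}\ge\|F\|-p\sqrt S.\tag{5.4}
$$
Because $F$ is integer-valued, $\|F\|^2\ge p$. By (1.1), $\operatorname E[W_t]\le1$. Jensen's inequality, conditionally on $W_t>z$, therefore yields $L\le p\log(1/p)$. Dividing both bounds in (5.4) by $\|F\|$ proves (3.2).

The function $p(1+\log^2p)$ has derivative $(1+\log p)^2$, so the right-hand side of (3.2) increases in $p$. In case (i), Markov's inequality gives $p\le1/z<1/S$, and so
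$$
\Big(\frac{\hat V_{\mathrm b}}{V_{\mathrm f}}\Big)^{1/2}\le\frac{1+\{S(1+\log^2z)\}^{1/2}}{\sqrt z-\sqrt S}<\frac{\sqrt S\,(2+\log z)}{\sqrt z-\sqrt S}\le1 .
$$
Part (ii) follows from (3.2), since $p_t(x)\le\chi_t\to0$ for all $x\ge1$. ∎

**Proof of Theorem 3.3.** The upper bounds follow from Theorems 3.1(i) and 3.2(i). For the latter, note that $z<s(3+\log z)^2$ forces $z\le(1+o(1))s\log^2s$.

For the lower bounds we use a standard moving-maximum construction. Let $\varrho$ be a random probability vector on $\{0,\dots,\ell\}$, extended by zeros. Take iid copies $\varrho^{(i)}$ and, independently, iid Pareto(1) variables $R_i$. Define
$$
X_i^\alpha=\max_{0\le j\le \ell}R_{i-j}\,\varrho_j^{(i-j)} .
$$
This series is $\ell$-dependent, and $\operatorname P[X_0^\alpha>r]\sim1/r$. In the limit, an exceedance is caused by a single $R_{-j}$. Hence
$$
\operatorname E[g(W)]=\operatorname E\sum_j\varrho_j\,g(\varrho_{j+\cdot}/\varrho_j).
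$$
Thus $q$ is a random shift of $\varrho$, and we may compute (5.2) with $\varrho$ in place of $q$.

Conditions (B) and (C) hold with $v_n=n^{-1/2}$ and blocks of length $\lfloor\log n\rfloor^2$, because the conditional moments in (C) are $O(v_n)$ at lags above $\ell$. The examples below involve a ratio $y>z$. Replacing $y$ by a uniform variable on a short interval around it gives (A) on $[x,\infty)$ for $x>1$. By continuity, this preserves all strict inequalities.

*Known index.* Let $\varrho$ have $K$ entries $1/(K+y)$ and one entry $y/(K+y)$, where $y>z\ge1$. Place the large entry at lag $t$ from one of the small ones. Then $p=1/(K+y)$, and
$$
(N,F,B)=\begin{cases}(K+1,\ 1,\ 1/y)&\text{on }(0,p),\\ (1,\ 0,\ 1/y)&\text{on }(p,yp).\end{cases}
$$
Consequently,
$$
S=1+\frac{K(K+1)}{K+y},\qquad V_{\mathrm f}=p^3y(y-1),\qquad V_{\mathrm b}=\frac{K^2}{y^2}\,V_{\mathrm f}.
$$
Letting $K\to\infty$ shows that $V_{\mathrm b}/V_{\mathrm f}$ is unbounded at every level.

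Now take $K=\lceil2s-4\rceil\ge2$. As $y\uparrow K$, we have $S\to(K+3)/2<s$, while $V_{\mathrm b}>V_{\mathrm f}$ for all $z\in[1,y)$. Hence $z_*(s)\ge K\ge2s-4$.

*Estimated index.* Let $s\ge5$, and put $y=(s-2)\log^2(s-2)$ and $\eta=(s-2)/K$. With probability $1-\eta$, let $\varrho$ consist of the pair $(1,y)/(1+y)$ at lag $t$. With probability $\eta$, let it have $K$ entries $1/K$. For $1\le z<y$,
$$
p=\frac{1-\eta}{1+y},\qquad L=p\log y,\qquad S=(1-\eta)\frac{y+3}{y+1}+\eta K<s .
$$
On clusters of the second kind, $F=B=0$, $\int NJ\,d\lambda=0$ and $\int J^2\,d\lambda=K$. They contribute $\eta KL^2$ to $\hat V_{\mathrm b}-V_{\mathrm f}$. The pairs contribute $p\{(1-2p)^2+(y-1)p^2\}$ to $V_{\mathrm f}$ and a nonnegative amount to $\hat V_{\mathrm b}$. Therefore
$$
\liminf_{K\to\infty}\frac{\hat V_{\mathrm b}-V_{\mathrm f}}{p^2}\ge(s-2)\log^2y-\frac{y(y-1)}{y+1}>0,
$$
since $(s-2)\log^2y\ge y$. Hence $\hat z_*(s)\ge(s-2)\log^2(s-2)$. ∎

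**Proof of Proposition 3.4.** The variable $\xi$ is invariant under shifting and rescaling of $\Theta$. So (5.1) gives $V_{\mathrm p}=\|(\xi-p)N\|^2$.

Fix $y>z$, and put $a=1/(2+2y)$ and $\eta=\varepsilon/(K+1)$. In the construction above, let $\varrho$ be a unit mass with probability $1-\eta$. Otherwise, let it consist of the pair $(a,ya)$ at lag $t$, together with $K$ entries $1/(2K)$ placed more than $|t|$ steps from that pair.

For the latter shape, $\xi=a$ and $K/2\le\int N^2\,d\lambda\le K+2$. Hence $S\le1+\varepsilon$ and $\|F\|^2=p=\eta a$. As $K\to\infty$,
$$
V_{\mathrm f}\le p+p^2S\to0,\qquad V_{\mathrm p}\ge\tfrac12\eta K(1-\eta)^2a^2\to\tfrac12\varepsilon a^2>0 .\qquad∎
$$

**Proof of Theorem 4.1.** Let $N_z(\lambda)=N(z\lambda)$. This is the image under $T$ of $\mathbf 1(y_0>x)$, and $\|N_z\|^2=S/z$. By Lemma 5.1 and the Cauchy–Schwarz inequality,
$$
\kappa pS\le pS_t(x)=\langle F,N_z\rangle\le\|F\|\sqrt{S/z}.
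$$
The same argument applies at every higher level, and $F$ decreases as the level increases. Hence
$$
\sqrt S\,\operatorname P[W_t>w]\le\frac{\|F\|}{\kappa\sqrt w},\qquad w\ge z .
$$
Since $L=p\log z+\int_z^\infty\operatorname P[W_t>w]\,w^{-1}\,dw$, we obtain
$$
p\sqrt S\le\frac{\|F\|}{\kappa\sqrt z},\qquad L\sqrt S\le\frac{(2+\log z)\|F\|}{\kappa\sqrt z}.
$$
Inserting these bounds into (5.4) gives (4.1). ∎

**Proof of Theorem 4.2.** The class of Markov tail chains is closed under time reversal, so we may assume $t\ge1$.

(i) By (1.1), the terms with indices $j$ and $-j$ in $c(\psi)$ are equal. We use $j\ge0$ for $V_{\mathrm f}$ and $j\le0$ for $V_{\mathrm b}$. For $|j|\ge t$, the term contains a centered factor that is independent of the rest, so it vanishes. Thus
$$
V_{\mathrm f}-V_{\mathrm b}=(f_0-b_0)+2\sum_{j=1}^{t-1}(f_j-b_j),\tag{5.5}
$$
where $f_j$ and $b_j$ are the terms at distance $j$. We now compute them.

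Fix $0\le j<t$. Let $U,H,U'$ be independent products of $j$, $t-j$ and $j$ forward steps, respectively. Put $I=\mathbf 1(UH>z)$ and $I'=\mathbf 1(HU'>z)$. Since $I'-p$ is centered and independent of $U$,
$$
f_j=\operatorname E[(1\wedge U)(I-p)(I'-p)]=\operatorname E[(1\wedge U)\,I\,(I'-p)] .
$$
Let $\tilde U,\tilde H,\tilde U'$ be the corresponding products of backward steps, and let $w(r)=r\,\mathbf 1(r<1/z)$. By (1.2), the same argument gives
$$
b_j=\operatorname E\big[(1\wedge\tilde U)\,w(\tilde U\tilde H)\,\{w(\tilde H\tilde U')-p\}\big].
$$
By (1.1), $\operatorname E[g(\tilde U)]=\operatorname E[Ug(1/U)]$ whenever $g(0)=0$, and likewise for the other two products. Since $w(0)=0$, we can apply this to each of the two terms in $b_j$. The result is
$$
b_j=\operatorname E\Big[(1\wedge U)\frac{II'}{UH}\Big]-p\operatorname E\Big[(1\wedge U)\frac IU\Big].
$$
Hence $f_j-b_j=c_j+pr_j$, where
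$$
c_j=\operatorname{cov}\Big((1\wedge U)\,I\,\Big(1-\frac1{UH}\Big),\ I'\Big),\qquad r_j=\operatorname E\Big[I\,\frac{(1\wedge U)(H-1)}{UH}\Big].
$$

The two variables in $c_j$ are conditionally independent given $H$. Both are nondecreasing in $H$, the first because $z\ge1$. Chebyshev's association inequality gives $c_j\ge0$.

The integrand of $r_j$ can be negative, so we pair $j$ with $t-j$. This interchanges the laws of $U$ and $H$. For $1\le j<t$,
$$
r_j+r_{t-j}=\operatorname E\Big[I\,\frac{(1\wedge U)(H-1)+(1\wedge H)(U-1)}{UH}\Big].
$$
On $\{I=1\}$ we have $UH>1$. If $U,H\ge1$, the numerator is nonnegative. Otherwise exactly one of $U,H$ is below one, and the numerator equals $UH-1>0$.

The sum in (5.5) is therefore nonnegative. Finally, $f_0-b_0=\operatorname E[(1-1/W_t)\mathbf 1(W_t>z)]$, which proves (i).

(ii) The steps after time $t$ are independent of $W_t$, so
$$
S_t(x)\ge\sum_{k\ge0}\operatorname E\Big[1\wedge\frac{W_{t+k}}{W_t}\,\Big|\,W_t>z\Big]=\sum_{k\ge0}\chi_k\ge\frac S2.\tag{5.6}
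$$
Thus (4.1) holds with $\kappa=1/2$, which gives the stated rate. At $z=400$, the numerator in (4.1) is below $8.6$ and the denominator is $9$. For $z>16$, the denominator has the larger derivative.

(iii) Let $A_1=y>z$ with probability $1/y$, and $A_1=0$ otherwise. Then $\tilde A_1=1/y$ almost surely; this is the tail chain of a time-reversed AR(1) process. For $t=1$,
$$
p=1/y,\qquad B=pN,\qquad L=p\log y,\qquad S=\frac{y+1}{y-1},\qquad V_{\mathrm f}=p(1-p).
$$
By (5.2), $\hat V_{\mathrm b}=L^2S$, so
$$
\frac{\hat V_{\mathrm b}}{V_{\mathrm f}}=\frac{(y+1)\log^2y}{(y-1)^2}.
$$
Taking $y=2z$ gives the order $z^{-1}\log^2z$. For $y=4$, the ratio exceeds one. ∎

**Proof of Theorem 4.4.** The constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\alpha,\delta,\gamma_1$ and the law of $Z$. Put $D_j=a(Z_j)/|Z_j|$ and
$$
\Gamma(r)=\sum_{k\ge1}\operatorname E\Big[1\wedge\Big(r\,|Z_k|^\alpha\prod_{i=1}^{k-1}a(Z_i)^\alpha\Big)\Big].
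$$
The function $\Gamma$ is finite, nondecreasing and concave, with $\Gamma(0)=0$. Under the reweighted law of $Z_0$, we have $\operatorname E[D_0^\alpha]=1/\operatorname E|Z|^\alpha=:r_0$. By (4.2) and Jensen's inequality,
$$
S=1+2\operatorname E[\Gamma(D_0^\alpha)]\le1+2\Gamma(r_0).
$$
The first inequality in (5.6) holds for any spectral tail process. Together with the concavity of $\Gamma$, it gives
$$
S_t(x)\ge1+\operatorname E[\Gamma(D_t^\alpha)\mid\Theta_t>x]\ge1+\Gamma(r_0)\operatorname E[1\wedge(D_t^\alpha/r_0)\mid\Theta_t>x].
$$
It therefore suffices to show that
$$
\operatorname E[1\wedge(D_t^\alpha/r_0)\mid\Theta_t>x]\gtrsim1.\tag{5.7}
$$
The equation $\operatorname E[a(Z)^\alpha]=1$ implies $\beta_1\le1$ and $\alpha_1\lesssim1$. We distinguish two cases.

Suppose that $\beta_1\le1/2$. Then
$$
1\le\operatorname E\big[\{\alpha_1(2|Z|)^\delta+1/2\}^{\alpha/\delta}\big].
$$
The right-hand side tends to $2^{-\alpha/\delta}<1$ as $\alpha_1\to0$, so $\alpha_1\gtrsim1$. Hence $D_t^\delta\ge\alpha_1(1-|\gamma_1|)^\delta\gtrsim1$, and (5.7) follows.

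Suppose that $\beta_1>1/2$. Then $|Z_j|^{-1}\lesssim D_j\lesssim1+|Z_j|^{-1}$. By the assumption on the density, the reweighted variable $Z_0$ satisfies $\operatorname P[|Z_0|<v]\asymp1\wedge v^{\alpha+1}$. Therefore
$$
\operatorname P[D_0>r]\asymp1\wedge r^{-\alpha-1},\qquad r>0 .
$$
Write $\Theta_t=D_0\,\Pi\,|Z_t|$ with $\Pi=\prod_{i=1}^{t-1}a(Z_i)$. The three factors are independent, so
$$
\operatorname P[\Theta_t>x\mid Z_t]\asymp g(|Z_t|),\qquad g(v):=\operatorname E\big[1\wedge(v\Pi/x)^{\alpha+1}\big].
$$
Now $(1\wedge v)^{\alpha+1}\le g(v)/g(1)\le(1\vee v)^{\alpha+1}$. It follows that
$$
\operatorname P\big[|Z_t|\le1\mid\Theta_t>x\big]\gtrsim\frac{\operatorname E[|Z|^{\alpha+1}\mathbf 1(|Z|\le1)]}{\operatorname E[(1\vee|Z|)^{\alpha+1}]}\gtrsim1 .
$$
On $\{|Z_t|\le1\}$ we have $D_t\gtrsim1$. This proves (5.7), and the last assertion follows from Theorem 4.1. ∎
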